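\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ARA}{\mathrm{ARA}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Optimal Liquidity Provision: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K\"uhn and Muhle-Karbe determined the leading-order optimal policy and welfare of a small liquidity provider as spreads shrink and orders become frequent. We give a short, self-contained proof of their theorem under its original hypotheses, which include a martingale mid price, bounded and nondegenerate coefficients, and absolute risk aversion bounded above and away from zero. One explicit martingale density bounds the utility of all competing strategies at once, and one Taylor expansion evaluates both this bound and the utility of the policy.
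\end{abstract}

\section{Introduction}

An investor who posts limit orders on both sides of a market earns the spread whenever a purchase is followed by a sale. In between, she holds an inventory whose value fluctuates. Larger orders increase both her revenue and her risk, and she has to decide how to balance the two.

K\"uhn and Stroh \cite{KS} study this tradeoff for a small investor with logarithmic utility in a market with constant coefficients. K\"uhn and Muhle-Karbe \cite{KM} treat general dynamics and preferences in an asymptotic regime. In their model, the mid price is a martingale with volatility $\sigma_t$, and the relative half-spread $\eps_t$ is of order $\eps\to0$. Sell and buy orders of other traders arrive at rates $\alpha^{(1)}_t$ and $\alpha^{(2)}_t$ of order $\eps^{-\vt}$, where $0<\vt<1$. Suppose that the rescaled coefficients and the absolute risk aversion $\ARA$ satisfy the regularity and boundedness conditions recalled in Section~\ref{sec:model}. Then it is optimal at the leading order, for an investor with initial capital $x_0$, to trade to the monetary position
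\begin{equation}\label{eq:bounds}
\ob_t=\frac{2\eps_t\alpha^{(2)}_t}{\ARA(x_0)\sigma_t^2}
\qquad\text{or}\qquad
\ub_t=-\frac{2\eps_t\alpha^{(1)}_t}{\ARA(x_0)\sigma_t^2}
\end{equation}
whenever a sell or a buy order arrives, respectively. Let $\beta^*_t\in\{\ob_t,\ub_t\}$ be the target set by the most recent order. The leading-order certainty equivalent of this policy is $x_0+\Gamma_\eps$, where
\begin{equation}\label{eq:gamma}
\Gamma_\eps=\frac{\ARA(x_0)}{2}\,E\left[\int_0^T(\beta^*_t)^2\sigma_t^2\,dt\right].
\end{equation}

This note gives a simpler proof of that result, \cite[Theorem 3.1]{KM}. The only earlier proof we know is the original one, whose main difficulty lies in the competing strategies. Their positions are bounded but need not be small, so their utility cannot simply be expanded around $x_0$. A four-step argument \cite[Lemma 4.2]{KM} therefore shows first that a competitor either keeps its wealth uniformly close to $x_0$ with high probability, or does worse than not trading. This is followed by an It\^o expansion of the utility along each competitor's wealth, by uniform integrability estimates, and by a comparison with an auxiliary feedback policy.

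None of these steps is needed here. We bound the utility function by a tangent line whose slope is an explicit martingale density. After taking expectations, the competitor drops out, and what remains is a function of a single random variable that is small by construction. The gain of the candidate policy is small as well, so the same second-order expansion evaluates both. Moreover, this expansion sees the policy only through a time integral. Hence the uniform approximation in \cite[Lemma 4.1]{KM} can give way to an elementary estimate at a fixed time. The resulting proof uses nothing beyond basic stochastic calculus, and its upper bound holds uniformly over all bounded positions.

Several ingredients are borrowed. The shadow price and the explicit solution of the reflected equation come from \cite{KM}. The comparison of wealth in the limit order market and the shadow market goes back to \cite{KS}, which builds on \cite{KM10}. We derive these again below. Bounding utility under frictions by means of a martingale measure for a price inside the spread is classical \cite{CK}. Verifying an expansion by matching a primal candidate with a dual one is also a known method \cite{H,KrS}; see \cite{LMZ,MS} for small changes in the market price of risk of a continuous asset. The closest precedent is Kallsen and Li \cite{KL}, who combine a shadow price with an explicit martingale measure for exponential utility and small proportional transaction costs. Our contribution is to carry out this scheme in the limit order market, where it turns out to be very short.\footnote{The model with price impact sketched in \cite[Section 5]{KM} is not part of the main theorem there, and we do not treat it.}

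Section~\ref{sec:model} recalls the model, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proofs} proves it.

\section{Model}\label{sec:model}

The setting and the assumptions are those of \cite[Section 2]{KM}.

\subsection{Limit Order Market}

Fix a horizon $T>0$ and a filtered probability space that satisfies the usual conditions and carries a Brownian motion $W$. The safe asset has price one. The risky asset has bid price $(1-\eps_t)S_t$ and ask price $(1+\eps_t)S_t$, where
\[
dS_t=S_t\sigma_t\,dW_t,\qquad S_0>0.
\]
Sell and buy orders of other traders arrive at the jump times of counting processes $N^{(1)}$ and $N^{(2)}$, respectively. These have no common jumps, and their intensities are $\alpha^{(1)}$ and $\alpha^{(2)}$. For a fixed $\vt\in(0,1)$ and a small parameter $\eps>0$,
\[
\eps_t=\eps\,\cE_t,\qquad \alpha^{(i)}_t=\eps^{-\vt}\lambda^{(i)}_t,\quad i=1,2.
\]
The processes $S,\sigma,\cE,\lambda^{(1)},\lambda^{(2)}$ do not depend on $\eps$.

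\begin{assumption}\label{ass:market}
The processes $\sigma^2,\cE,\lambda^{(1)},\lambda^{(2)}$ are continuous and lie between two positive constants. In addition, $\cE$ is a semimartingale whose drift and quadratic variation have bounded densities with respect to $dt$.
\end{assumption}

A \emph{strategy} consists of four predictable processes. The nondecreasing processes $M^B,M^S$ start at zero and record the shares bought and sold by market orders. The processes $L^B,L^S$ are the sizes of the limit orders posted at the bid and at the ask. Starting from $x_0$ in cash, the investor holds
\begin{align}
\varphi_t&=M^B_t-M^S_t+\int_0^{t-}L^B_s\,dN^{(1)}_s-\int_0^{t-}L^S_s\,dN^{(2)}_s,\label{eq:sf1}\\
\varphi^0_t&=x_0-\int_0^t(1+\eps_s)S_s\,dM^B_s+\int_0^t(1-\eps_s)S_s\,dM^S_s\notag\\
&\qquad\ -\int_0^{t-}(1-\eps_s)S_sL^B_s\,dN^{(1)}_s+\int_0^{t-}(1+\eps_s)S_sL^S_s\,dN^{(2)}_s\label{eq:sf2}
\end{align}
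units of the risky and the safe asset.\footnote{The processes $M^B,M^S$ may jump from the left and from the right. An integral $\int_0^t$ against them includes the left jumps in $(0,t]$ and the right jumps in $[0,t)$, each weighted by the continuous integrand at the time of the jump.} Her \emph{liquidation wealth} is
\[
X_t=\varphi^0_t+\varphi_tS_t-\eps_t|\varphi_t|S_t .
\]

\subsection{Preferences}

The investor maximizes $E[U(X_T)]$ for a utility function of the following type.

\begin{assumption}\label{ass:utility}
The function $U:\mathbb{R}\to\mathbb{R}$ is of class $C^2$, strictly increasing and strictly concave. There are constants $c_1,c_2>0$ such that $\ARA:=-U''/U'$ takes its values in $(c_1,c_2)$.
\end{assumption}

Such a function is bounded from above, so $E[U(X_T)]$ is well defined in $[-\infty,\infty)$.

\begin{definition}
For given $\eps$, let $\mathcal{X}^\eps$ be the set of liquidation wealth processes of strategies whose risky position $\varphi S$ is bounded. A family of strategies indexed by $\eps$ is \emph{admissible} if one bound serves for all $\eps$.
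\end{definition}

\section{Main Result}\label{sec:main}

Let $A^{(1)}_t$ be the event that some order has arrived strictly before time $t$ and that the last such order was a jump of $N^{(1)}$. Let $A^{(2)}_t$ be its complement. With the boundaries \eqref{eq:bounds}, the target position is
\[
\beta^*_t=\ob_t1_{A^{(1)}_t}+\ub_t1_{A^{(2)}_t},
\]
and \eqref{eq:gamma} reads
\[
\Gamma_\eps=\frac{\eps^{2(1-\vt)}}{\ARA(x_0)}\,E\left[\int_0^T\left(\frac{2\cE_t^2(\lambda^{(2)}_t)^2}{\sigma_t^2}1_{A^{(1)}_t}+\frac{2\cE_t^2(\lambda^{(1)}_t)^2}{\sigma_t^2}1_{A^{(2)}_t}\right)dt\right].
\]

The policy of \cite{KM} uses limit orders to jump to the boundaries, and market orders to stay between them. Its risky position $\beta^\eps$ is the left-continuous solution, with values in $[\ub,\ob]$, of
\begin{equation}\label{eq:sde}
d\beta^\eps_{t+}=\beta^\eps_t\sigma_t\,dW_t+(\ob_t-\beta^\eps_t)\,dN^{(1)}_t+(\ub_t-\beta^\eps_t)\,dN^{(2)}_t+d\Psi^+_t-d\Psi^-_t,\qquad\beta^\eps_0=0.
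\end{equation}
Here $\Psi^+$ and $\Psi^-$ are continuous and nondecreasing, and they grow only on $\{\beta^\eps=\ub\}$ and $\{\beta^\eps=\ob\}$, respectively. Existence and uniqueness are checked in Section~\ref{sec:approx}. The corresponding strategy is
\[
dM^B=\frac{d\Psi^+}{S},\qquad dM^S=\frac{d\Psi^-}{S},\qquad L^B=\frac{\ob-\beta^\eps}{S},\qquad L^S=\frac{\beta^\eps-\ub}{S}.
\]
It holds $\varphi^\eps=\beta^\eps/S$ shares, and we write $\wh X^\eps$ for its liquidation wealth. These strategies form an admissible family, because $\ob$ and $\ub$ are uniformly of order $\eps^{1-\vt}$.

\begin{theorem}[K\"uhn and Muhle-Karbe]\label{thm:main}
Under Assumptions \ref{ass:market} and \ref{ass:utility}, as $\eps\to0$,
\begin{align}
E[U(\wh X^\eps_T)]&=U(x_0+\Gamma_\eps)+o(\eps^{2(1-\vt)}),\label{eq:lower}\\
\sup_{X\in\mathcal{X}^\eps}E[U(X_T)]&\le U(x_0+\Gamma_\eps)+o(\eps^{2(1-\vt)}).\label{eq:upper}
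\end{align}
In particular, no admissible family outperforms the policy \eqref{eq:sde} at the order $\eps^{2(1-\vt)}$.
\end{theorem}

For constant $\sigma,\cE,\lambda^{(1)},\lambda^{(2)}$, the welfare gain becomes\footnote{The display following \cite[Theorem 3.1]{KM} is the case $\cE=1$.}
\begin{equation}\label{eq:const}
\Gamma_\eps=\frac{2\cE^2\lambda^{(1)}\lambda^{(2)}}{\ARA(x_0)\sigma^2}\,T\eps^{2(1-\vt)}+o(\eps^{2(1-\vt)}).
\end{equation}

\section{Proofs}\label{sec:proofs}

We first show that the policy is close to its target in mean square. Next, we express wealth through a frictionless shadow price and record a Taylor expansion. Applying this expansion twice then yields the theorem.

Subtract $x_0$ from the cash account and replace $U$ by $(U(x_0+\cdot)-U(x_0))/U'(x_0)$. This allows us to assume
\[
x_0=0,\qquad U(0)=0,\qquad U'(0)=1,\qquad U''(0)=-a,\quad\text{where }a:=\ARA(x_0).
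\]
Put $\delta=\eps^{1-\vt}$, so that $\delta\to0$ and $\eps=o(\delta)$. Throughout, $\eps$ is sufficiently small, $O(\cdot)$ is uniform in $(\omega,t)$, and $C$ denotes varying positive constants that do not depend on $\eps$. For example, $\beta^\eps$ and $\beta^*$ are $O(\delta)$.

Set $\xi_t=-1$ if the latest order in $[0,t]$ was a jump of $N^{(1)}$, and $\xi_t=1$ otherwise. Then $A^{(1)}_t=\{\xi_{t-}=-1\}$ and
\begin{equation}\label{eq:xi}
d\xi_t=2\big(1_{A^{(1)}_t}\,dN^{(2)}_t-1_{A^{(2)}_t}\,dN^{(1)}_t\big).
\end{equation}

\subsection{Approximation of the Target}\label{sec:approx}

By the product rule, \eqref{eq:sde} says that $\varphi^\eps=\beta^\eps/S$ is reset to $\ob/S$ or $\ub/S$ at each arrival, and that $d\varphi^\eps=(d\Psi^+-d\Psi^-)/S$ in between. A solution is given by $\varphi^\eps=0$ up to the first arrival and afterwards by
\begin{equation}\label{eq:explicit}
\varphi^\eps_t=\min_{s\in[\tau,t]}\frac{\ob_s}{S_s}\quad\text{on }A^{(1)}_t,\qquad
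\varphi^\eps_t=\max_{s\in[\tau,t]}\frac{\ub_s}{S_s}\quad\text{on }A^{(2)}_t,
\end{equation}
where $\tau$ is the last arrival strictly before $t$. Indeed, the running minimum stays in $(0,\ob_t/S_t]$ and decreases only when it equals $\ob_t/S_t$, and symmetrically for the maximum. The solution is unique because reflection can only decrease the squared difference of two solutions for $\varphi^\eps$. From \eqref{eq:explicit} we read off that, for this policy,
\begin{equation}\label{eq:signs}
(1-\xi_t)\,dM^B_t=0,\qquad(1+\xi_t)\,dM^S_t=0,\qquad\xi_{t-}\varphi^\eps_t=-|\varphi^\eps_t|.
\end{equation}

\begin{lemma}\label{lem:approx}
$E\big[\int_0^T(\beta^\eps_t-\beta^*_t)^2\,dt\big]=o(\delta^2)$.
\end{lemma}

\begin{proof}
Fix $0<h<t\le T$. By \eqref{eq:explicit}, the ratio $\beta^\eps_t/\beta^*_t$ lies in $[0,1]$. If an order arrives in $(t-h,t)$, it is at least
\[
\gamma_h:=\min_{s\in[t-h,t]}\frac{S_t}{S_s}\min\left\{\frac{\ob_s}{\ob_t},\frac{\ub_s}{\ub_t}\right\}\in(0,1].
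\]
This variable does not depend on $\eps$, and $\gamma_h\to1$ as $h\to0$ by continuity. Let $\tau_h$ be the first arrival after $t-h$. At most one order arrives in $(t-h,\tau_h\wedge t]$, so compensation gives
\[
1\ge E\left[\int_{t-h}^{\tau_h\wedge t}(\alpha^{(1)}_s+\alpha^{(2)}_s)\,ds\right]\ge C^{-1}\eps^{-\vt}h\,P[\tau_h\ge t].
\]
Hence $E[(1-\beta^\eps_t/\beta^*_t)^2]\le E[1-\gamma_h]+C\eps^\vt/h$. Letting $\eps\to0$ and then $h\to0$, we see that the left-hand side tends to zero. The claim follows from $\beta^*=O(\delta)$ and dominated convergence in $t$.
\end{proof}

\subsection{The Shadow Market}

As in \cite[Section 4.2]{KM}, let the shadow price equal the bid after a sell order and the ask after a buy order. We measure its returns relative to the mid price:
\[
\wt S_t=(1+\xi_t\eps_t)S_t,\qquad R_t=\int_0^t\frac{d\wt S_s}{S_s}.
\]
Integration by parts gives
\[
dR_t=\sigma_t\,dW_t+\eps_t\,d\xi_t+\eps\,\xi_{t-}\,dH_t,\qquad\text{where}\quad dH=\frac{d(\cE S)}{S}=d\cE+\cE\sigma\,dW+\sigma\,d\langle\cE,W\rangle .
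\]
By Assumption~\ref{ass:market} and the Kunita--Watanabe inequality, the drift of the continuous process $H$ has a bounded density, and so do $\langle H\rangle$ and $\langle H,W\rangle$. By \eqref{eq:xi} and \eqref{eq:bounds}, the jump term $\eps_t\,d\xi_t$ has compensator $a\sigma_t^2\beta^*_t\,dt$. Its compensated version is orthogonal to all continuous martingales and has predictable quadratic variation at rate $O(\eps^{2-\vt})$. Altogether, there are a square-integrable martingale $K$ and predictable processes $\mu,v,\rho$ with
\begin{equation}\label{eq:R}
\begin{aligned}
dR&=\mu\,dt+dK,&\quad d\langle K\rangle&=v\,dt,&\quad d\langle K,W\rangle&=\rho\,dt,&\quad\Delta K&=O(\eps),\\
\mu&=a\sigma^2\beta^*+O(\eps),& v&=\sigma^2+O(\eps),&\rho&=\sigma+O(\eps).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:wealth}
Every strategy satisfies $X_T\le\int_0^T\varphi_{t-}S_t\,dR_t$. For the policy \eqref{eq:sde}, $\wh X^\eps_T=\int_0^T\beta^\eps_t\,dR_t$.
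\end{lemma}

\begin{proof}
Almost surely, no order arrives at time $T$. We pass to right limits, with the convention that nothing changes after $T$, and count a jump at time zero as an atom. Limit orders are executed at the price $\wt S$, because $\xi=-1$ at the jumps of $N^{(1)}$ and $\xi=1$ at those of $N^{(2)}$. Therefore \eqref{eq:sf1} and \eqref{eq:sf2} give
\[
d\varphi^0_{t+}+\wt S_t\,d\varphi_{t+}=-\eps_tS_t\big((1-\xi_t)\,dM^B_{t+}+(1+\xi_t)\,dM^S_{t+}\big).
\]
Since $\varphi$ has finite variation, $d(\varphi_{t+}\wt S_t)=\varphi_{t-}\,d\wt S_t+\wt S_t\,d\varphi_{t+}$; cf.\ \cite[Proposition I.4.49]{JS}. Together with $X_T=\varphi^0_T+\varphi_T\wt S_T-\eps_TS_T(|\varphi_T|+\xi_T\varphi_T)$, this yields
\[
X_T=\int_0^T\varphi_{t-}\,d\wt S_t-\int_{[0,T]}\eps_tS_t\big((1-\xi_t)\,dM^B_{t+}+(1+\xi_t)\,dM^S_{t+}\big)-\eps_TS_T\big(|\varphi_T|+\xi_T\varphi_T\big).
\]
Both subtracted terms are nonnegative. For the policy \eqref{eq:sde}, they vanish by \eqref{eq:signs} and $\xi_T=\xi_{T-}$, and $\varphi^\eps_{t-}S_t=\beta^\eps_t$ by left-continuity.
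\end{proof}

\subsection{A Second-Order Expansion}

\begin{lemma}\label{lem:taylor}
Let $f\in C^2(\mathbb{R})$ satisfy $f(0)=0$ and $|f(x)|\le ke^{k|x|}$ for some $k>0$. For each $\eps$, let $G=\int_0^\cdot b_t\,dt+D$, where $D$ is a square-integrable martingale with $D_0=0$ and $d\langle D\rangle=q\,dt$. If $b=O(\delta^2)$, $q=O(\delta^2)$ and $\Delta D=O(\delta)$, then
\[
E[f(G_T)]=E\left[\int_0^T\Big(f'(0)b_t+\tfrac12f''(0)q_t\Big)dt\right]+o(\delta^2).
\]
\end{lemma}

\begin{proof}
The martingales $m=\pm D/\delta$ satisfy $|\Delta m|\le C$ and $d\langle m\rangle\le C\,dt$. Since $e^x-1-x\le Cx^2$ on bounded sets, It\^o's formula gives
\[
e^{m_t}\le1+\int_0^te^{m_{s-}}\,dm_s+C\int_0^te^{m_{s-}}\,d[m]_s .
\]
Stop when $|m|$ first exceeds $n$ and take expectations, which replaces $[m]$ by $\langle m\rangle$. Gronwall's lemma, followed by Fatou's lemma as $n\to\infty$, shows that $E[e^{m_T}]\le C$. Thus $u:=|G_T|/\delta$ satisfies $E[e^u]\le C$.

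Let $r(x)=f(x)-f'(0)x-\frac12f''(0)x^2$ and $\eta>0$. Taylor's theorem near zero and the growth bound elsewhere give $|r(x)|\le\eta x^2+C_\eta|x|^3e^{k|x|}$. As soon as $k\delta\le\frac12$, it follows that
\[
\delta^{-2}E[|r(G_T)|]\le\eta\,E[u^2]+C_\eta\delta\,E[u^3e^{u/2}]\le C(\eta+C_\eta\delta).
\]
Since $\eta$ is arbitrary, $E[r(G_T)]=o(\delta^2)$. It remains to note that $E[G_T]=E[\int_0^Tb_t\,dt]$ and $E[G_T^2]=E[\int_0^Tq_t\,dt]+O(\delta^3)$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\Gamma_\eps=O(\delta^2)$, we have $U(\Gamma_\eps)=\Gamma_\eps+o(\delta^2)$. So it suffices to prove \eqref{eq:lower} and \eqref{eq:upper} with $\Gamma_\eps$ in place of $U(x_0+\Gamma_\eps)$.

\smallskip
\emph{Step 1: The policy.} By Lemma~\ref{lem:wealth} and \eqref{eq:R}, $\wh X^\eps_T$ is the terminal value of a process as in Lemma~\ref{lem:taylor}, with
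\[
b=\beta^\eps\mu=a\sigma^2\beta^\eps\beta^*+O(\eps\delta),\qquad q=(\beta^\eps)^2v=\sigma^2(\beta^\eps)^2+O(\eps\delta^2),
\]
and jumps of order $\eps\delta$. Assumption~\ref{ass:utility} implies $|U(x)|\le|x|e^{c_2|x|}$, so we may take $f=U$. Using $\eps\delta=o(\delta^2)$ and completing the square, we obtain
\begin{align*}
E[U(\wh X^\eps_T)]&=a\,E\left[\int_0^T\Big(\beta^\eps_t\beta^*_t-\tfrac12(\beta^\eps_t)^2\Big)\sigma_t^2\,dt\right]+o(\delta^2)\\
&=\Gamma_\eps-\frac a2E\left[\int_0^T(\beta^\eps_t-\beta^*_t)^2\sigma_t^2\,dt\right]+o(\delta^2).
\end{align*}
Lemma~\ref{lem:approx} now gives \eqref{eq:lower}.

\smallskip
\emph{Step 2: The competitors.} By \eqref{eq:R}, $|\rho|$ is bounded away from zero, and we can define
\[
\theta=\frac{\mu}{\rho}=a\sigma\beta^*+O(\eps)=O(\delta),\qquad G=\int_0^\cdot\theta_t\,dW_t+\frac12\int_0^\cdot\theta_t^2\,dt,\qquad Z=e^{-G}.
\]
Then $dZ=-Z\theta\,dW$. Given $X\in\mathcal{X}^\eps$, the process $\pi=\varphi_-S$ is bounded and predictable. The product of $Z$ and $Y=\int_0^\cdot\pi_t\,dR_t$ satisfies
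\[
d(ZY)=Y_-\,dZ+Z\pi\,dK+Z\pi(\mu-\theta\rho)\,dt=Y_-\,dZ+Z\pi\,dK,
\]
so it is a local martingale. Since $\theta$ and $\pi$ are bounded, Doob's inequality shows that $\sup_tZ_t$ and $\sup_t|Y_t|$ are square-integrable. Hence $ZY$ is a martingale, and $E[Z_TY_T]=0$.

The function $-\log U'$ vanishes at zero and has derivative $\ARA\in(c_1,c_2)$. It therefore has a $C^1$ inverse $I:\mathbb{R}\to\mathbb{R}$, with $I(0)=0$, $I'(0)=1/a$ and $|I(g)|\le|g|/c_1$. The tangent to the concave function $U$ at $I(g)$ has slope $e^{-g}$, so that
\begin{equation}\label{eq:tangent}
U(x)\le f(g)+e^{-g}x\quad\text{for all }x,g\in\mathbb{R},\qquad\text{where }f(g):=U(I(g))-e^{-g}I(g).
\end{equation}
Differentiation gives $f'(g)=e^{-g}I(g)$. Thus $f$ is of class $C^2$ and grows at most exponentially, with $f(0)=f'(0)=0$ and $f''(0)=1/a$. We now use Lemma~\ref{lem:wealth}, then \eqref{eq:tangent} with $g=G_T$, and finally Lemma~\ref{lem:taylor} with $b=\theta^2/2$ and $q=\theta^2$:
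\[
E[U(X_T)]\le E[U(Y_T)]\le E[f(G_T)]=\frac1{2a}E\left[\int_0^T\theta_t^2\,dt\right]+o(\delta^2)=\Gamma_\eps+o(\delta^2).
\]
The last equality holds because $\theta^2=a^2\sigma^2(\beta^*)^2+O(\eps\delta)$. As $G$ does not depend on the strategy, this proves \eqref{eq:upper}.
\end{proof}

To obtain \eqref{eq:const} for constant coefficients, take expectations in \eqref{eq:xi}. This shows that $p(t)=P[A^{(1)}_t]$ solves $p'=\alpha^{(1)}(1-p)-\alpha^{(2)}p$ with $p(0)=0$. Consequently, $\int_0^Tp(t)\,dt=T\lambda^{(1)}/(\lambda^{(1)}+\lambda^{(2)})+O(\eps^\vt)$, and inserting this into $\Gamma_\eps$ gives the formula.

\begin{thebibliography}{99}
\small

\bibitem{CK} J.~Cvitani\'c and I.~Karatzas. Hedging and portfolio optimization under transaction costs: a martingale approach. \emph{Math. Finance}, 6(2):133--165, 1996.

\bibitem{H} V.~Henderson. Valuation of claims on nontraded assets using utility maximization. \emph{Math. Finance}, 12(4):351--373, 2002.

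\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, Berlin, second edition, 2003.

\bibitem{KL} J.~Kallsen and S.~Li. Portfolio optimization under small transaction costs: a convex duality approach. Preprint, arXiv:1309.3479, 2013.

\bibitem{KM10} J.~Kallsen and J.~Muhle-Karbe. On using shadow prices in portfolio optimization with transaction costs. \emph{Ann. Appl. Probab.}, 20(4):1341--1358, 2010.

\bibitem{KrS} D.~Kramkov and M.~S\^{\i}rbu. Sensitivity analysis of utility-based prices and risk-tolerance wealth processes. \emph{Ann. Appl. Probab.}, 16(4):2140--2194, 2006.

\bibitem{KM} C.~K\"uhn and J.~Muhle-Karbe. Optimal liquidity provision. \emph{Stochastic Process. Appl.}, 125(7):2493--2515, 2015. Numbering refers to arXiv:1309.5235.

\bibitem{KS} C.~K\"uhn and M.~Stroh. Optimal portfolios of a small investor in a limit order market: a shadow price approach. \emph{Math. Financ. Econ.}, 3(2):45--72, 2010.

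\bibitem{LMZ} K.~Larsen, O.~Mostovyi, and G.~\v{Z}itkovi\'c. An expansion in the model space in the context of utility maximization. \emph{Finance Stoch.}, 22(2):297--326, 2018.

\bibitem{MS} O.~Mostovyi and M.~S\^{\i}rbu. Sensitivity analysis of the utility maximisation problem with respect to model perturbations. \emph{Finance Stoch.}, 23(3):595--640, 2019.

\end{thebibliography}

\end{document}
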